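# The Minimax Error of Noisy Submodular Minimization on Every Finite Distributive Lattice, up to Logarithms, over Long Horizons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A submodular function on a finite distributive lattice is to be minimized from $T$ independent, unbiased evaluations with values in $[-1,1]$. Represent the lattice by the ideals of a poset with $n$ elements. Let $\gamma$ be the least value of $\sum_c\sqrt{n_c}$ over partitions of this poset into chains of sizes $n_c$. We prove that expected error $O(\gamma\log^{13}T/\sqrt T)$ is attainable for all $T\ge2$. For every lattice with $n\ge16$ and every $T\ge n^3$, we prove that error $\Omega(\gamma/(\log^3n\,\sqrt T))$ is unavoidable. Thus, up to logarithms, the factor $n^{3/2}$ in Ito's bound is replaced by the correct factor for each lattice, which lies between $\sqrt n$ and $n$. The results count evaluations and do not bound running time.

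## TECHNICAL FIELD

This paper concerns the number of noisy function values needed for submodular function minimization when the feasible sets form a distributive lattice.

## BACKGROUND ART

Literature 1 treats bandit submodular minimization and yields error $O(n/T^{1/3})$ on the Boolean lattice.

Literature 2, by Ito, is the closest earlier work. On any distributive lattice it gives error $O(n^{3/2}/\sqrt{kT})$ from $T$ rounds of $k\le n+1$ evaluations. It gives $O(n/\sqrt{kT})$ when $k\ge2$ and the noisy functions are themselves submodular. Its conference version proves a worst-case lower bound of $\Omega(n/\sqrt T)$ for $k=1$.

Convex methods apply through the Lovász extension (Literature 3). The bound of Literature 4 for general convex bodies then gives error $\tilde O(n^{1.354}/\sqrt T)$. By Literatures 4 and 5, a guarantee for all convex functions cannot have an exponent below $5/4$ at high precision, whatever the domain.

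The proofs below borrow the following tools:

- Gradient estimation from one perturbed value (Literature 6).
- Minimax duality and convex potentials of posterior means (Literature 7), and the hyperbolic entropy (Literature 8).
- The interpolation proof of the Sudakov–Fernique inequality (Literature 9).
- Random priorities for clustering and for nested sets (Literature 10).
- Standard facts about submodular functions (Literature 11).
- Moment matching (Literature 12). Literature 13 combines it with switching one coordinate at a time, for adaptive value estimation on the cube. Our lower bound uses the same device.

## CITATION LIST

1. E. Hazan and S. Kale, Online submodular minimization, JMLR 13, 2012.
2. S. Ito, US Patent 12,271,837 B2, 2025, Theorem 3; S. Ito, Submodular function minimization with noisy evaluation oracle, NeurIPS 2019.
3. T. Lattimore, Bandit Convex Optimisation, arXiv:2402.06535, Chapter 13.
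4. M. Obozov, D. Dvinskikh and A. Gasnikov, Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body, arXiv:2612.49284.
5. N. Rajaraman and Y. Han, The price of hidden curvature, arXiv:2607.18652.
6. A. Flaxman, A. Kalai and H. B. McMahan, Online convex optimization in the bandit setting, SODA 2005.
7. S. Bubeck, O. Dekel, T. Koren and Y. Peres, Bandit convex optimization: $\sqrt T$ regret in one dimension, COLT 2015; T. Lattimore and C. Szepesvári, An information-theoretic approach to minimax regret in partial monitoring, COLT 2019.
8. U. Ghai, E. Hazan and Y. Singer, Exponentiated gradient meets gradient descent, ALT 2020.
9. S. Chatterjee, An error bound in the Sudakov–Fernique inequality, preprint, 2005.
10. G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem, SODA 2001; E. Cohen, Size-estimation framework with applications to transitive closure and reachability, JCSS 55, 1997.
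11. A. Schrijver, Combinatorial Optimization, Springer, 2003; F. Bach, Learning with Submodular Functions, 2013.
12. O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, PTRF 113, 1999.
13. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity, arXiv:2612.11476.

## SUMMARY

### Technical Problem

The bounds above leave a polynomial gap, and they ignore the shape of the lattice. A chain poses a multi-armed bandit problem with error of order $\sqrt{n/T}$, whereas the Boolean lattice requires $n/\sqrt T$. The problem is to find the rate for an arbitrary given lattice.

### Solution to Problem

The method stores random level sets of its own earlier iterates. These sets partition the ground set at several scales, and each part receives an independent Gaussian perturbation. The cost of this perturbation is a fraction of the error already incurred. The estimation noise is charged to the individual chains of a chain partition.

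### Advantageous Effects

One evaluation per round suffices for error $\tilde O(\gamma/\sqrt T)$ (Theorem 1). This is optimal up to logarithms on every lattice with $n\ge16$ once $T\ge n^3$ (Theorem 2). Up to a constant, that is the whole range in which the rate $n^{3/2}/\sqrt T$ is informative.

## DESCRIPTION OF EMBODIMENTS

### First Example Embodiment

We begin with an outline. By minimax duality, the objective may be drawn from a known prior. The posterior mean $x_t$ of the minimizer is then a martingale. The error is controlled by the correlation between its increments and a gradient estimator.

At perturbation scale $s$, the estimator has variance about $1/s$. However, it sums to zero on each part of a partition, so it interacts only with differences inside parts. These differences average $O(s)$ over time, because a larger difference soon causes the part to be split. A potential with curvature $1/s$ near zero therefore cancels the factor $1/s$.

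To obtain $\gamma$, we express the differences through short closed walks. The expression attached to a walk can be read in two ways: as a sum of differences inside parts, or as a sum of differences along short pieces of chains. The first reading controls the variance. The second controls the potential, because an ideal cuts each chain only once.

### Second Example Embodiment

#### ⟨Problem Setting⟩

By Birkhoff's theorem, a finite distributive lattice $L$ is the family of ideals (down-closed subsets) of a poset $V$. Put $n=|V|\ge1$. If $L$ is given as a sublattice of $2^{[N]}$, then $n\le N$.

The objective $f:L\to[-1,1]$ satisfies $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$. In round $t$ an algorithm chooses $X_t\in L$ and observes $\hat f_t(X_t)$. The random functions $\hat f_t:L\to[-1,1]$ are independent with mean $f$, and need not be submodular. After $T$ rounds the algorithm returns $\hat X\in L$. Define

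$$\mathcal E(L,T)=\inf_{\text{algorithms}}\ \sup_{f,\ \text{oracles}}E\big[f(\hat X)-\min f\big],\qquad \gamma=\min\sum_c\sqrt{|V_c|},$$

where the last minimum is over partitions of $V$ into chains $V_c$. Dilworth's theorem and the Cauchy–Schwarz inequality give

$$\sqrt n\le\gamma\le\sqrt{n\cdot\operatorname{width}(V)}\le n.$$

Fix an optimal partition and write $n_c=|V_c|$. All implied constants are absolute.

For the upper bound we make three reductions.

1. We may assume $T=2^J$. As the error never exceeds 2, we may also assume that, for a large constant $C_0$,
$$\sqrt T\ge C_0J^2\gamma.\tag{1}$$
In particular $n\le T$.
2. We round each observation randomly to $\pm1$, preserving its mean. The law of the feedback then depends only on $f$, and there are finitely many deterministic algorithms.
3. It suffices to bound the average error under every known, finitely supported prior on $f$. Von Neumann's theorem then gives one randomized algorithm with that bound for any finite set of objectives. Compactness of the simplex of randomized algorithms gives one for all objectives.

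Fix such a prior. Let $X^*$ be a minimizer, chosen as a function of $f$, and let $x^*=\chi_{X^*}$ be its indicator vector. Let $\mathcal F_t$ contain the observations and internal randomness before round $t$. Write $E_t=E[\,\cdot\mid\mathcal F_t]$ and $x_t=E_tx^*$.

#### ⟨Lovász Extension and Its Gradient⟩

Let $\overline X$ be the smallest ideal containing $X$. The following fact is standard.

**⟨Auxiliary Theorem 1⟩** *Let $\phi$ be submodular on the ideals of a poset, and let $\phi+M|\cdot|$ be nondecreasing. Then $X\mapsto\phi(\overline X)+M|\overline X\setminus X|$ is submodular on all subsets.*

*Proof.* We have $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$. Hence $\phi(\overline X)+M|\overline X|$ is submodular. Subtract $M|X|$. ∎

Consequently $h=h^0+h^1$ is submodular on $2^V$, where

$$h^0(X)=f(\overline X)-f(\emptyset),\qquad h^1(X)=2|\overline X\setminus X|.$$

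Put $H_z(u)=\{i:z_i>u\}$. The Lovász extension of $h$ to $\mathbb R^V$ is

$$F(z)=\int_{\mathbb R}\big(h(H_z(u))-h(V)\mathbf 1[u<0]\big)\,du.\tag{2}$$

Define $F^0$ and $F^1$ from $h^0$ and $h^1$ in the same way.

The function $F$ is convex, positively homogeneous, piecewise linear and submodular on $\mathbb R^V$. It satisfies $F(z+a\chi_V)=F(z)+a\,h(V)$. Wherever it is differentiable,

$$\langle\nabla F(z),v\rangle\le F(v)\quad\text{for all }v,\text{ with equality at }v=z.\tag{3}$$

By (3), the positive entries of $\nabla F$ sum to at most $\max h\le4n$. All its entries sum to $h(V)\ge-2$. Thus $F$ is $10n$-Lipschitz in the maximum norm.

**⟨Auxiliary Theorem 2⟩** *Let $\zeta,\zeta'$ be centered Gaussian vectors with $E(\zeta_i-\zeta_{i'})^2\le E(\zeta'_i-\zeta'_{i'})^2$ for all $i,i'$. Then $EF(y+\zeta)\le EF(y+\zeta')$ for every $y$.*

*Proof.* By convolving with a Gaussian and passing to the limit, we may assume $F$ is smooth. Its Hessian has nonpositive off-diagonal entries and zero row sums. Take $\zeta,\zeta'$ independent and put $z_a=y+\sqrt{1-a}\,\zeta+\sqrt a\,\zeta'$. Gaussian integration by parts gives

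$$\frac d{da}EF(z_a)=-\frac14\sum_{i\ne i'}E[\partial_{ii'}F(z_a)]\,\big(E(\zeta'_i-\zeta'_{i'})^2-E(\zeta_i-\zeta_{i'})^2\big)\ge0.\qquad∎$$

#### ⟨Procedure of Optimization Method⟩

Set

$$\alpha=\frac1{4J},\qquad B=5\sqrt J,\qquad\sigma_j=\frac{\alpha2^{-j}}{2B},\qquad\pi_i=\frac1{\gamma\sqrt{n_c}}\quad(i\in V_c).$$

The vector $\pi$ is a probability distribution on $V$. The method keeps an initially empty list of sets $Y_r$. Each has a scale $j_r\in\{1,\dots,J\}$ and a weight $\alpha_r=\alpha2^{-j_r}$. Round $t$ has four steps.

**Step S1.** Compute $a_t=\sum_r\alpha_r$, $\mu_t=\sum_r\alpha_r\chi_{Y_r}$ and $y_t=x_t+\mu_t$. If $a_t>1$, halt.

For $0\le j\le J$, partition $V$ by membership in the stored sets of scale at most $j$, and call the partition $\mathcal P_{j,t}$. Thus $\mathcal P_{0,t}=\{V\}$. Let $\mathcal P_{J+1,t}$ consist of singletons. Let $\Pi_j$ be the orthogonal projection that averages a vector over each part of $\mathcal P_{j,t}$.

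**Step S2.** With fresh independent standard Gaussians $\xi_{j,C}$, form

$$\zeta^j=\sigma_j\sum_{C\in\mathcal P_{j,t}}\xi_{j,C}\chi_C,\qquad\zeta=\sum_{j=1}^{J+1}\zeta^j,\qquad z=y_t+\zeta.$$

**Step S3.** Select $j$ uniformly from $\{0,\dots,J+1\}$. If $j=0$, query $V$ or $\emptyset$ with equal probability. Otherwise put $z'=z-\zeta^j$ and $q=\frac12(\Pi_j+\Pi_{j-1})\pi$. Draw $u$ from the density

$$p(u)=\frac18\mathbf 1[-1\le u\le3]+\frac1{4B\sigma_j}\sum_iq_i\mathbf 1\big[|u-z'_i|\le B\sigma_j\big],$$

and query $\overline{H_z(u)}$. In either case, call the answer $o\in\{\pm1\}$.

**Step S4.** Independently for each $j\in\{1,\dots,J\}$, with probability $2^j/T$, store a random level set of $y_t$ with scale $j$. A *random level set* is $H_{y_t}(u')$ for a fresh uniform $u'\in[0,1+a_t]$.

Let $\tau\le T$ be the number of completed rounds, so that $\{t\le\tau\}\in\mathcal F_t$. All processes are frozen after a halt. Finally, choose $t$ uniformly from $\{1,\dots,T\}$. Return a random level set of $y_t$ if $t\le\tau$, and $\emptyset$ otherwise.

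By induction, $y_t$ is a nonnegative combination of indicators of ideals. Its level sets therefore belong to $L$. Also $y_t\in[0,2]^V$ for $t\le\tau$.

Let $E_z$ denote expectation over Step S2 with $f$ and $\mathcal F_t$ fixed. Put $g_t=E_z\nabla F(z)$, and define $g_t^0,g_t^1$ from $F^0,F^1$ likewise. These are well defined because $z$ has a density.

**⟨Auxiliary Theorem 3⟩** *The output satisfies*

$$E[f(\hat X)-f(X^*)]\le\frac4{3T}E\sum_{t\le\tau}\langle g^0_t,x_t-x^*\rangle+O(n/T).$$

*Proof.* Fix $t\le\tau$. We compare $\zeta-\zeta^{J+1}$ with $\zeta'=\sum_r2\sigma_{j_r}\xi_r\chi_{Y_r}$, where the $\xi_r$ are independent standard Gaussians.

Suppose two elements are first separated in $\mathcal P_{j,t}$, with $j\le J$. Their difference in $\zeta-\zeta^{J+1}$ has variance at most $\frac83\sigma_j^2$. A stored set of scale $j$ separates them, so their difference in $\zeta'$ has variance at least $4\sigma_j^2$. For a pair separated by no stored set, both variances vanish. Hence Auxiliary Theorem 2 applies.

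Use also $E\|\zeta^{J+1}\|_\infty\le1/T$, the subadditivity of $F$, and $F(a\chi_Y)\le a\,h(Y)+20n\max(-a,0)$. This gives

$$E_zF(\mu_t+\zeta)\le EF\Big(\sum_r\alpha_r(1+\xi_r/B)\chi_{Y_r}\Big)+\frac{10n}T\le\sum_r\alpha_rh(Y_r)+O(n/T).$$

By (3) and Jensen's inequality,

$$\langle g_t,x_t\rangle\ge E_zF(z)-E_zF(\mu_t+\zeta)\ge F(y_t)-\sum_r\alpha_rh(Y_r)-O(n/T).$$

Also $\langle g_t,x^*\rangle\le h(X^*)$. Let $\Delta_t\ge0$ be the mean error of a random level set of $y_t$, given $f$ and $\mathcal F_t$. Then $F(y_t)=(1+a_t)(\Delta_t+h(X^*))$, so

$$\Delta_t\le\langle g_t,x_t-x^*\rangle+\sum_r\alpha_r\big(f(Y_r)-f(X^*)\big)+O(n/T).\tag{4}$$

The terms of the sum are nonnegative. Taken over all sets ever stored, the sum has expectation

$$\frac{\alpha J}TE\sum_{t\le\tau}\Delta_t=\frac1{4T}E\sum_{t\le\tau}\Delta_t.$$

The vector $g_t^1$ is $\mathcal F_t$-measurable, so $E_t\langle g_t^1,x_t-x^*\rangle=0$. Summing (4) therefore gives

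$$\tfrac34E\sum_{t\le\tau}\Delta_t\le E\sum_{t\le\tau}\langle g^0_t,x_t-x^*\rangle+O(n).$$

It remains to bound the probability of a halt. Draw the coins of Step S4 for all $T$ rounds. The resulting total weight, divided by $\alpha$, is a sum of independent $[0,1]$-valued variables with total mean $J$. It exceeds $4J$ with probability at most $e^{(e-1)J-4J}\le1/T$. ∎

#### ⟨Estimator of the Gradient⟩

Set $\hat g_{t,j}=0$ unless Step S3 selects $j$. If it selects $0$, set $\hat g_{t,0}=\pm2(J+2)o\chi_V/n$, with the plus sign when $V$ is queried. If it selects $j\ge1$, define for $C\in\mathcal P_{j,t}$

$$\bar\xi_C=\xi_{j,C}\mathbf 1[|\xi_{j,C}|\le B],\qquad A_C=[-1,3]\cap\bigcup_{i\in C}[z'_i-B\sigma_j,\ z'_i+B\sigma_j],$$

$$G_C=(J+2)\frac{o\,\bar\xi_C\mathbf 1[u\in A_C]}{\sigma_jp(u)},\qquad\hat g_{t,j}=(I-\Pi_{j-1})\sum_C\frac{G_C}{|C|}\chi_C.$$

We take $G_C=0$ when $j$ is not selected. For $j\ge1$, the vector $\hat g_{t,j}$ sums to zero on every part of $\mathcal P_{j-1,t}$.

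**⟨Auxiliary Theorem 4⟩** *For $t\le\tau$,*

$$\Big\|\sum_jE[\hat g_{t,j}\mid\mathcal F_t,f]-g_t^0\Big\|_1=O(1/T).\tag{5}$$

*Let $j\ge1$, and let $S\subseteq V_c$ and $0\le b\le2\chi_S$ be fixed before round $t$. Then $Z=\langle\hat g_{t,j},b\rangle$ satisfies*

$$E_tZ^2=O(J^32^j|S|),\qquad|Z|=O(J^2\gamma\sqrt{n_c}).\tag{6}$$

*Proof.* For $u\in[-1,3]\setminus A_C$, the set $H_z(u)$ does not change as $\xi_{j,C}$ varies in $[-B,B]$. Since $E\bar\xi_C=0$,

$$E[G_C\mid\mathcal F_t,f]=\sigma_j^{-1}E_z\Big[\bar\xi_C\int_{-1}^3f\big(\overline{H_z(u)}\big)\,du\Big].$$

By (2), the integral is $F^0(z)$ plus a constant, up to an error $O((\|\zeta\|_\infty-1)_+)$. Gaussian integration by parts gives $\sigma_j^{-1}E_z[\xi_{j,C}F^0(z)]=\langle g_t^0,\chi_C\rangle$.

Each $\zeta_i$ has variance at most $B^{-2}$, and $|F^0(z)|\le4\|z\|_\infty$. By Gaussian tail bounds and Cauchy–Schwarz, the two truncations change the mean by $O(\sigma_j^{-1}nBe^{-B^2/4})=O(T^{-6})$. Hence $\hat g_{t,j}$ has conditional mean $(\Pi_j-\Pi_{j-1})g_t^0$, up to $O(T^{-5})$ in the $\ell_1$ norm. The conditional mean of $\hat g_{t,0}$ is exactly $\Pi_0g_t^0$. Summing proves (5).

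For (6), let $v=(\Pi_j-\Pi_{j-1})b$. Write $v_C$ and $q_C$ for the constant values of $v$ and $q$ on $C$. Then $Z=\sum_CG_Cv_C$. Given $z'$, the $\bar\xi_C$ are independent and centered, while $p$ and the sets $A_C$ are fixed. We have $o^2=1$, $p\ge1/8$ on $A_C$, and $A_C$ has length at most $2B\sigma_j|C|$. Therefore

$$E_tZ^2\le\frac{16(J+2)B}{\sigma_j}\sum_C|C|v_C^2\le\frac{64(J+2)B}{\sigma_j}|S|=O(J^32^j|S|).$$

Finally, $b\le2\gamma\sqrt{n_c}\,\pi$ implies $|v_C|\le4\gamma\sqrt{n_c}\,q_C$. Since $p(u)\ge(4B\sigma_j)^{-1}\sum_Cq_C\mathbf 1[u\in A_C]$, we obtain $|Z|\le16(J+2)B^2\gamma\sqrt{n_c}$. ∎

#### ⟨Decomposition into Closed Walks⟩

The objects in this subsection are used only in the analysis. For a pair $e=(i,i')$, put $D_t(e)=M_t(e)+N_t(e)$, where

$$M_t(e)=E_t|x_i^*-x_{i'}^*|,\qquad N_t(e)=\sum_r\alpha_r|\chi_{Y_r}(i)-\chi_{Y_r}(i')|.$$

The sum is over sets stored before round $t$. The process $M_t(e)$ is a nonnegative martingale, and $N_t(e)$ is nondecreasing. We have $D_t(e)\le2$ for $t\le\tau$.

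Halve each chain $V_c$ repeatedly into *dyadic intervals*, ending in singletons. There are at most $J+1$ layers. Put $\theta_l=2^{1-l}$ and define partitions $\mathcal S_{l,t}$ of $V$, whose members we call *segments*:

- $\mathcal S_{0,t}=\{V\}$.
- For $0<l<J$, the segments are the maximal dyadic intervals whose $D_{t'}$-diameter is at most $\theta_l$ for all $t'\le t$.
- $\mathcal S_{J,t}$ consists of singletons.

These partitions become finer as $l$ or $t$ increases. For $t\le\tau$, every segment of level $l$ has $D_t$-diameter at most $\theta_l$. Moreover, for $1\le l\le J$,

$$E\,\#\{S\subseteq V_c:\ S\in\mathcal S_{l,t}\text{ for some }t\le\tau\}=O(J/\theta_l).\tag{7}$$

For $l=J$, this follows from $n_c\le T$. For $l<J$, note that the diameter of an interval is the distance between its endpoints, which is a nonnegative submartingale. An ideal separates the endpoints of at most one interval in each layer of $V_c$. The total stored weight never exceeds 2, so the diameters in a layer sum to at most 3. By Doob's maximal inequality, at most $3(J+1)/\theta_l$ intervals ever exceed diameter $\theta_l$, in expectation. Every segment is $V_c$ or a child of such an interval. This proves (7).

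Now fix $j\in\{1,\dots,J+1\}$, and call the parts of $\mathcal P_{j-1,t}$ *cells*. An *$l$-walk at time $t$* is a sequence of elements in which each step is marked as one of two kinds:

- a *cell step* joins two elements of one cell;
- a *segment step* joins two elements of one member of $\mathcal S_{l,t}$.

An $l$-walk is also an $(l-1)$-walk, and the family of $l$-walks shrinks with time.

The *functional* of a walk sends $v\in\mathbb R^V$ to the sum of $v_i-v_{i'}$ over its cell steps $i\to i'$. For a closed walk, this equals minus the corresponding sum over its segment steps.

**⟨Auxiliary Theorem 5⟩** *There is a random variable $\omega$, independent of $f$ and of the run, with the following properties. For $t\le\tau$, the history $\mathcal F_t$ and $\omega$ determine a family of "intact" cells. For each $1\le l\le J$ and $S\in\mathcal S_{l,t}$, they also determine a closed $(l-1)$-walk with at most $K=O(J^2)$ steps and functional $\ell_{l,S,t}$. These satisfy:*

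*(a) Given the run, each cell is intact with probability at least $1/2$.*

*(b) Let $S_l(i)$ be the segment of level $l$ containing $i$. For every $v$, the quantity $v_i-\sum_{l=1}^J\ell_{l,S_l(i),t}(v)$ is constant on each intact cell.*

*(c) An "episode" of $(l,S)$ is a maximal interval of rounds $t\le\tau$ during which $S\in\mathcal S_{l,t}$ and its walk is unchanged. Given the run, each $(l,S)$ has $O(J^5)$ episodes in expectation.*

*Proof.* We use one fact about a uniformly random order. For nonempty sets $\mathcal A'\subseteq\mathcal A$,

$$P(\text{their first elements differ})=1-|\mathcal A'|/|\mathcal A|\le\ln(|\mathcal A|/|\mathcal A'|).\tag{8}$$

So along a decreasing sequence of nonempty subsets of $\mathcal A$, the first element changes at most $\ln|\mathcal A|$ times in expectation.

Let $R=4J(J+1)$. The variable $\omega$ has three independent uniform components: a radius $\rho\in\{1,\dots,R\}$, an order on $V$, and an order on all marked sequences with at most $2R+1$ steps. There are at most $(2n)^{2R+2}$ such sequences.

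Fix $t$. Let $\mathcal B_l(A,\rho)$ be the set reachable from $A$ by $l$-walks with at most $\rho$ steps. The *center* $\kappa_l(S)$ of a segment $S$ is the first element of $\mathcal B_l(S,\rho)$. Call a cell *intact* if, at each level $0\le l\le J$, all segments meeting it have the same center.

If $S$ meets the cell $C$, then

$$\mathcal B_l(C,\rho-1)\subseteq\mathcal B_l(S,\rho)\subseteq\mathcal B_l(C,\rho+1).$$

By (8), the centers at level $l$ disagree with probability at most

$$\frac1R\sum_{\rho=1}^R\ln\frac{|\mathcal B_l(C,\rho+1)|}{|\mathcal B_l(C,\rho-1)|}\le\frac{2\ln n}R.$$

A union bound over the levels proves (a).

Let $W_l(i,i')$ be the first $l$-walk from $i$ to $i'$ with at most $2R+1$ steps, when one exists. Let $\phi_l(i,i')$ be its functional. Fix in advance an element $i_S$ of every possible segment $S$.

For $S\in\mathcal S_{l,t}$, let $S^+\in\mathcal S_{l-1,t}$ contain $S$. Put $\kappa=\kappa_l(S)$ and $\kappa^+=\kappa_{l-1}(S^+)$. The closed walk of $S$ consists of:

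1. $W_l(i_S,\kappa)$;
2. $W_{l-1}(\kappa,\kappa^+)$;
3. the reverse of $W_{l-1}(i_{S^+},\kappa^+)$;
4. a segment step from $i_{S^+}$ to $i_S$.

These walks exist because each center is within $R$ steps of its segment. We may take $K=6R+4$, and

$$\ell_{l,S,t}=\phi_l(i_S,\kappa)+\phi_{l-1}(\kappa,\kappa^+)-\phi_{l-1}(i_{S^+},\kappa^+).$$

Sum this over the segments containing $i$. The first and third terms telescope. At level $J$ all segment steps are trivial, so $\phi_J(i,\kappa)(v)=v_i-v_\kappa$. Hence the quantity in (b) depends on $i$ only through the centers of its segments. This proves (b).

For (c), the set $S^+$ takes at most $J+1$ successive values while $S\in\mathcal S_{l,t}$. Balls around a fixed set shrink with time. By (8), the triple $(S^+,\kappa,\kappa^+)$ is constant on each of $O(J^2)$ time intervals, in expectation. Condition on $\rho$ and on the order of $V$. On each such interval, the three walks are the first elements of decreasing nonempty families. By (8) again, they change $O(R\ln2n)=O(J^3)$ times in expectation. ∎

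#### ⟨Bound on the Martingale Increments⟩

**⟨Auxiliary Theorem 6⟩** *For every $j\in\{0,\dots,J+1\}$,*

$$E\sum_{t\le\tau}\langle\hat g_{t,j},x_t-x_{t+1}\rangle\le O(J^{12}\gamma\sqrt T).$$

*Proof.* For $j=0$, the average coordinate of $x_t$ is a $[0,1]$-valued martingale. Its absolute increments have expected sum at most $\sqrt T$. This gives the bound $2(J+2)\sqrt T$.

Let $j\ge1$. On each cell $C$, let the vector $\beta_t$ equal $\mathbf 1[C\text{ intact}]/P_\omega(C\text{ intact})$. Its entries lie in $[0,2]$ and have mean 1 given the run. Multiplying $\hat g_{t,j}$ coordinatewise by $\beta_t$ therefore leaves the expectation in question unchanged. From now on, adjoin $\omega$ to every $\mathcal F_t$. By independence, the martingale properties and (6) are preserved.

The vector $\beta_t\hat g_{t,j}$ is supported on intact cells and sums to zero on each. Auxiliary Theorem 5(b) gives

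$$\langle\beta_t\hat g_{t,j},x_t-x_{t+1}\rangle=-\sum_{l=1}^J\sum_{S\in\mathcal S_{l,t}}Z_{S,t}\,\ell_{l,S,t}(x_{t+1}-x_t),\qquad Z_{S,t}=\langle\hat g_{t,j},\beta_t\chi_S\rangle.\tag{9}$$

Put $s=2^{-j}$. Let $\psi$ be the convex conjugate of $\psi^*(a)=s(\cosh a-1)$. Then $\psi\ge0$, $\psi(0)=0$ and $\psi'(b)=\operatorname{arsinh}(b/s)$. For $a=\psi'(b)$ and $|\lambda|\le1$, the Fenchel–Young inequality gives

$$\lambda\delta\le\big[\psi(b+\delta)-\psi(b)-a\delta\big]+\big[\psi^*(a+\lambda)-\psi^*(a)-\lambda b\big].$$

By Taylor's theorem, the second bracket is at most $\frac e2\lambda^2s\cosh a\le2\lambda^2(s+|b|)$.

Consider a term of (9) with $S\subseteq V_c$. Put

$$\eta_c=(n_cT)^{-1/2},\qquad b_t=\ell_{l,S,t}(y_t),\qquad\delta_t=\ell_{l,S,t}(x_{t+1}-x_t).$$

By (1) and (6), $\lambda=-\eta_cZ_{S,t}$ satisfies $|\lambda|\le1$. Since $E_t\delta_t=0$,

$$E_t[-Z_{S,t}\delta_t]\le\frac1{\eta_c}E_t\big[\psi(b_t+\delta_t)-\psi(b_t)\big]+O(J^3)\,\eta_c|S|\Big(1+\frac{|b_t|}s\Big).\tag{10}$$

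We sum the two terms separately at a fixed level $l$. Number the episodes of each $(l,S)$ in chronological order. For an episode $[t_0,t_1]$, both $t_0$ and $t_1+1$ are stopping times. Its walk, with functional $\ell$, is known at $t_0$.

*The potential term.* The function $\psi$ is $O(J)$-Lipschitz on $[-4K,4K]$, which contains all its arguments. Telescoping gives

$$\sum_{t=t_0}^{t_1}\big[\psi(b_t+\delta_t)-\psi(b_t)\big]\le O(J)\Big(|\ell(x_{t_1+1}+\mu_{t_1})|+\sum_{t=t_0}^{t_1-1}|\ell(\mu_{t+1}-\mu_t)|\Big).$$

Read $\ell$ through its segment steps $e$. The right side is then at most

$$O(J)\sum_e\big(M_{t_1+1}(e)+2N_{t_1}(e)\big).$$

The walk is an $(l-1)$-walk at times $t_0$ and $t_1$. Hence $N_{t_1}(e)\le\theta_{l-1}$, and optional stopping gives $E_{t_0}M_{t_1+1}(e)=M_{t_0}(e)\le\theta_{l-1}$. So, conditionally on its start, an episode contributes at most $O(JK\theta_l)$ in expectation.

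By (7) and Auxiliary Theorem 5(c), the segments in $V_c$ have $O(J^6/\theta_l)$ episodes in expectation. The potential terms in (10) therefore total at most

$$O(J^9)\sum_c\eta_c^{-1}=O(J^9\gamma\sqrt T).$$

*The variance term.* Let $i\to i'$ be a cell step of the episode's walk. Suppose first that $j\ge2$. In any round $t\le\tau$ in which $i$ and $i'$ share a cell, Step S4 separates them at scale $j-1$ with conditional probability

$$\frac{2^{j-1}}T\cdot\frac{|y_t(i)-y_t(i')|}{1+a_t}\ge\frac{|y_t(i)-y_t(i')|}{4sT}.$$

This can happen only once, and the pair shares a cell throughout the episode. Consequently

$$E_{t_0}\sum_{t=t_0}^{t_1}|y_t(i)-y_t(i')|\le4sT.$$

For $j=1$ the same inequality holds because $y_t\in[0,2]^V$ and $s=1/2$.

Reading $\ell$ through its cell steps, we get $E_{t_0}\sum_{t=t_0}^{t_1}|b_t|/s\le4KT$. Each dyadic interval has $O(J^5)$ episodes in expectation, and the sizes of the dyadic intervals of $V_c$ sum to at most $(J+1)n_c$. The variance terms in (10) therefore total at most

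$$O(J^3)\sum_c\eta_c\big(n_cT+Jn_c\cdot J^5KT\big)=O(J^{11}\gamma\sqrt T).$$

Summing over the $J$ levels finishes the proof. ∎

#### ⟨Effects⟩

**⟨Theorem 1⟩** *For every finite distributive lattice and every $T\ge2$,*

$$\mathcal E(L,T)=O\Big(\frac{\gamma\log^{13}T}{\sqrt T}\Big).$$

*Proof.* The vector $x^*$ is a function of $f$, and $\hat g_{t,j}$ is $\mathcal F_{t+1}$-measurable. By (5), for $t\le\tau$,

$$E_t\langle g_t^0,x_t-x^*\rangle=\sum_jE_t\langle\hat g_{t,j},x_t-x^*\rangle+O(1/T)=\sum_jE_t\langle\hat g_{t,j},x_t-x_{t+1}\rangle+O(1/T).$$

Auxiliary Theorems 3 and 6 bound the error under the prior by $O(J^{13}\gamma/\sqrt T+n/T)$. By (1), $n/T\le\gamma/\sqrt T$. The reductions in the Problem Setting complete the proof. ∎

**⟨Theorem 2⟩** *For every finite distributive lattice with $n\ge16$ and every $T\ge n^3$,*

$$\mathcal E(L,T)=\Omega\Big(\frac{\gamma}{\log^3n\,\sqrt T}\Big).$$

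*Proof.* The notation in this proof is independent of the procedure above.

*A family of objectives.* Take $q\ge8$ disjoint blocks $A_1,\dots,A_q\subseteq V$, each consisting of $b$ pairs of elements. Require that no element of a later block lies below an element of an earlier block. Put

$$N=8T/q,\qquad\delta=1/(16\sqrt N).$$

Given $w\in[-\delta,\delta]^{q\times b}$, assign weights $-w_{j,k}$ and $w_{j,k}$ to the first and second elements of pair $k$ in block $j$. Write $w_j$ for row $j$.

For $X\in L$, let $j(X)$ be the last block that $X$ meets, or 1 if there is none. With $A_{<j}=\bigcup_{j'<j}A_{j'}$, define

$$X^\circ=A_{<j(X)}\cup(X\cap A_{j(X)}),\qquad f_w(X)=\operatorname{weight}(X^\circ)+\delta|X^\circ\setminus X|.$$

Apply Auxiliary Theorem 1 to the poset in which each block is an antichain lying entirely below the next. It shows that $f_w$ is submodular.

Since $T\ge n^3$, we have $|f_w|\le\delta n\le1/4$ and $N^{-1/2}\le1/4$. Full blocks have weight zero. Thus $f_w(X)$ is an affine function of row $j(X)$ alone, with coefficients in $\{-1,0,1\}$, and

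$$f_w(X)\ge-\|w_{j(X)}\|_1.$$

The oracle returns $\pm1$ with mean $f_w(X)$.

*Hiding one block.* Let $\nu_0,\nu_1$ be laws on $[-\delta,\delta]$ whose moments of degree less than $m$ agree, where $16^{m-1}\ge b$. Under $P_0$, the entries of $w$ are independent with law $\nu_0$. Under $P_j$, the entries of row $j$ have law $\nu_1$ instead. We claim that for every algorithm there is a $j$ with

$$P_j\big(j(\hat X)\ne j\big)\ge1/2.\tag{11}$$

Let $N_j$ count the queries $X$ with $j(X)=j$. By Markov's inequality and averaging over $j$, some $j$ satisfies

$$P_0\big(N_j\le N,\ j(\hat X)\ne j\big)\ge3/4.$$

Stop the algorithm just before $N_j$ would exceed $N$. The displayed event is determined by the stopped transcript and the internal randomness.

Fix that randomness and all entries of $w$ except one entry $x$ of row $j$. The vector $P(x)$ of transcript probabilities is a polynomial in $x$. Each query contributes a factor $(1\pm a(x))/2$, where $a(x)$ is its mean. For complex $x$ with $|x|=N^{-1/2}$, we have $|\operatorname{Re}a|\le1/2$, and hence

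$$\tfrac12\big(|1+a|+|1-a|\big)\le1+(\operatorname{Im}a)^2.$$

Along any transcript, $\operatorname{Im}a\ne0$ for at most $N$ queries. Induction on the decision tree gives $\|P(x)\|_1\le(1+1/N)^N\le e$. By Cauchy's estimate, the coefficient of $x^k$ has $\ell_1$ norm at most $eN^{k/2}$.

Switching the law of this entry from $\nu_0$ to $\nu_1$ thus changes the law of the transcript by at most $e\sum_{k\ge m}16^{-k}\le3\cdot16^{-m}$ in total variation. Switching the $b$ entries in turn changes it by at most $3/16$. This proves (11).

*First application.* Take $q=\lfloor n/2\rfloor$ consecutive pairs in a linear extension of $V$, with $b=m=1$. Let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $\delta$. Under $P_j$, a prefix of the linear extension has value $-\delta$, while every $X$ with $j(X)\ne j$ has nonnegative value. So (11) gives

$$\mathcal E(L,T)\ge\delta/2=\Omega(\sqrt{n/T}).\tag{12}$$

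*Second application.* Suppose every block is an antichain. For $Z\subseteq A_j$, the ideal generated by $A_{<j}\cup Z$ contains no other block elements. Hence $\min f_w\le-\|w_j\|_1$ for every $j$.

Let $m=\lceil\log_2n\rceil$. Put mass $2^{1-2m}\binom{2m}k$ at $\delta(k-m)/m$ for $0\le k\le2m$, using even $k$ for one law and odd $k$ for the other. The difference of the two laws is a finite difference of order $2m$, so their lower moments agree. The second difference of $|k-m|$ is 2 at $k=m$ and zero elsewhere. The mean absolute values of the two laws therefore differ by

$$\Delta=\frac\delta m\,4^{1-m}\binom{2m-2}{m-1}\ge\frac\delta{2m^{3/2}}.$$

Let $\nu_1$ be the law with the larger value. Hoeffding's bound gives

$$E\max_{j'}\big|\|w_{j'}\|_1-E\|w_{j'}\|_1\big|\le\delta\sqrt{b\ln(2q)/2}.$$

The error is at least $\|w_j\|_1-\|w_{j(\hat X)}\|_1$. By (11), its mean under $P_j$ is at least $b\Delta/2-\delta\sqrt{2b\ln(2q)}$. For a large constant $C_1$, it follows that

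$$b\ge C_1\log^4n\quad\Longrightarrow\quad\mathcal E(L,T)=\Omega\Big(\frac{b\sqrt q}{\log^{3/2}n\,\sqrt T}\Big).\tag{13}$$

*Finding the blocks.* Partition $V$ by repeatedly removing a longest chain. The square roots of the chain sizes sum to at least $\gamma$. So for some power of two $r$, the chains with size in $(r/2,r]$ contribute $\Omega(\gamma/\log n)$ to this sum. Their union $U$ satisfies $|U|/\sqrt r=\Omega(\gamma/\log n)$.

The set $U$ has no chain longer than $r$, since the first of these chains was a longest one when it was removed. Split $U$ by height into at most $r$ antichains, with sizes $b_1\ge b_2\ge\cdots$. As $|U|\le2\sqrt r\max_kb_k\sqrt k$, some $k$ satisfies

$$b_k\sqrt k=\Omega(\gamma/\log n).$$

If $b_k\le32C_1\log^4n$, then $kb_k\le n$ gives $\sqrt n=\Omega(\gamma/\log^3n)$, and (12) proves the theorem. Otherwise, list the $k$ largest antichains in order of height. From each, take eight disjoint blocks of $b=\lfloor b_k/16\rfloor$ pairs. These $q=8k$ blocks are ordered as required, and (13) proves the theorem. ∎

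### Example 2-1

Suppose each of $d$ products has a price in $\{0,\dots,m\}$, and the expected loss is submodular. The poset consists of $d$ unrelated chains of size $m$, so $\gamma=d\sqrt m$. Theorem 1 gives error $\tilde O(d\sqrt{m/T})$, in place of $O((dm)^{3/2}/\sqrt T)$. The case $m=1$ is the Boolean lattice, where this meets Ito's lower bound up to logarithms. With unequal ranges $m_c$, the factor is $\sum_c\sqrt{m_c}$.

### Example 2-2

Suppose the prices must also satisfy $p_1\le\dots\le p_d$. The poset is then the grid $[d]\times[m]$. Its chains have fewer than $d+m$ elements, and it can be partitioned into rows or into columns. Hence $\gamma=\Theta(dm/\sqrt{d+m})$. For $d=m\ge4$ and $T\ge n^3$, the minimax error is $\tilde\Theta(n^{3/4}/\sqrt T)$.

### Other Example Embodiments

Theorem 1 also applies to $k$-point feedback, by using one point in each round. Since $n^{3/2}/\sqrt k\ge\gamma/\sqrt2$ for $k\le n+1$, it implies the general error bound of Literature 2 for every permitted $k$, up to the logarithmic factor.

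The results have three limitations.

1. The worst-case algorithm comes from minimax duality and is not shown to be efficient, whereas Ito's algorithm is efficient.
2. The logarithm is in $T$. Theorem 1 improves Ito's single-point bound when $\log^{13}T=o(n^{3/2}/\gamma)$, which includes every horizon polynomial in $n$.
3. No optimality is claimed for multiple-point feedback or for oracles whose realizations are submodular.

## What is claimed

For submodular minimization from $T$ independent, unbiased single evaluations in $[-1,1]$, with unrestricted computation:

1. On every finite distributive lattice, expected error $O(\gamma\log^{13}T/\sqrt T)$ is attainable for $T\ge2$.
2. On every such lattice with $n\ge16$, every algorithm has worst-case expected error $\Omega(\gamma/(\log^3n\,\sqrt T))$ for $T\ge n^3$.
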